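\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{The Price of Fast Decoding for Error-Correcting Union-Free Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A union-free code with fast decoding identifies up to $d$ defectives among $n$ samples in linear time, because every outcome leaves at most $n^{1/d}$ candidates. We ask what this extra condition costs when a fraction $\tau>0$ of the test results may be wrong. Positive rate is possible up to $\tau=\Theta(1/d)$. We prove that for large $n$ the condition holds in \emph{every} union-free code once $\tau$ exceeds $(1+o(1))/(d\ln d)$, $d\to\infty$, and that this threshold is sharp. For optimal codes less noise is enough. For all $d$, with $O(\sqrt{\tau^{-1}\ln\ln\tau^{-1}})$ exceptions as $\tau\to0$, the best rates of $d$-union-free codes with and without fast decoding are exactly equal, and both equal the best rate of $(d-1)$-disjunctive codes. For $d=2$ the condition has a real price: it lowers the fraction of errors correctable at positive rate from $1/8$ to exactly $1/9$.
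\end{abstract}

\section{Introduction}\label{sec::intro}
Group testing goes back to Dorfman~\cite{dorfman}. Among $n$ samples at most $d$ are defective, and a test on a pool of samples reports whether the pool contains a defective. We study the combinatorial non-adaptive model, in which all $t$ pools are fixed in advance and every set of at most $d$ defectives must be recovered. Other models can be found in~\cite{duhwang}.

Kautz and Singleton~\cite{ks} proposed two kinds of codes for this task. \textit{Union-free codes} are exactly the designs that determine the defectives, but their obvious decoder takes $O(tn^d)$ operations. \textit{Disjunctive codes} satisfy a stronger requirement and are decoded in $O(tn)$ operations. Two intermediate families keep the $O(tn)$ complexity: the \textit{strongly separable matrices} (SSM) of Fan et al.~\cite{fan} and Vorobyev's \textit{union-free codes with fast decoding} (UFFD codes)~\cite{vorobyev}. The latter are union-free codes in which each outcome leaves at most $n^{1/d}$ candidates, few enough for exhaustive search.

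The rates of these families have been compared through bounds. For $d=2$ the UFFD rate $0.3017$ from~\cite{vorobyev} is slightly below the union-free rate $0.3135$ from~\cite{cs}. Goshkoder, Polyanskii and Vorobyev~\cite{gpv} computed random coding bounds for larger $d$. Their values for union-free and UFFD codes agree for $3\le d\le6$, and for $4\le d\le 6$ they also agree with the value for $(d-1)$-disjunctive codes. This says little about the true rates, since for large $d$ the upper and lower bounds differ by a factor of order $\log d$. Sharp results are available for columns of fixed weight~\cite{st,lsz}, where the rate is zero.

We ask whether the true rates coincide, and whether the bound on the number of candidates can follow from union-freeness itself. We study these questions for codes that correct a fraction $\tau>0$ of adversarial errors. Such codes are classical~\cite{drr}, and short lists of candidates under noise were constructed in~\cite{cheraghchi,npr}. Those papers design a matrix to have short lists, whereas we show when an arbitrary or an optimal union-free code must have them. Let $H_d=\sum_{j=1}^d1/j$. Our results are the following.
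\begin{itemize}
\item If $\tau>1/(d(H_d-1))$, then every sufficiently long $d$-union-free code leaves at most $2d-1$ candidates. If $\tau<1/(d(H_d+8))$, then a code of positive rate can leave all $n$.
\item For all $d$, with $O(\sqrt{\tau^{-1}\ln\ln\tau^{-1}})$ exceptions as $\tau\to0$, the rates of $d$-UFFD, $d$-SSM, $d$-union-free and $(d-1)$-disjunctive codes are equal. When positive, their common value is strictly larger than the rate of $d$-disjunctive codes. The number of $d$ with positive rate is of order $1/\tau$.
\item For $d=2$, disjunctive, UFFD and union-free codes have positive rate up to $\tau=2/27$, $1/9$ and $1/8$, respectively.
\end{itemize}
The equalities are proved without determining the rates. We do not settle the noiseless case.

Section~\ref{sec::notation} collects definitions and standard facts, and Section~\ref{sec::uffd} extends UFFD codes to noisy tests. The three results are proved in Sections~\ref{sec::all}, \ref{sec::optimal} and~\ref{sec::two}. Open questions are given in Section~\ref{sec::conclusion}.

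\section{Preliminaries}\label{sec::notation}
A code is a binary $t\times n$ matrix $C$ whose rows are tests and whose columns $c_1,\ldots,c_n$ are samples. We identify a binary vector with its support in $[t]=\{1,\ldots,t\}$, so its weight is its cardinality. The outcome of $D\subset[n]$ is $r(D)=\bigcup_{i\in D}c_i$. The letter $e$ always denotes the number of errors, and $p_k$ is the fraction of ones in row $k$.

\begin{definition}
A code is called
\begin{itemize}
\item $(d,e)$-union-free, if $|r(D_1)\triangle r(D_2)|\ge2e+1$ for all distinct $D_1,D_2$ of size at most $d$;
\item $(d,e)$-SSM, if the same inequality holds whenever $|D_1|\le d$ and $D_2$, of any size, does not contain $D_1$;
\item $(d,e)$-disjunctive, if $|c_i\setminus r(D)|\ge2e+1$ whenever $|D|\le d$ and $i\notin D$.
\end{itemize}
\end{definition}

For $e=0$ these are the families of~\cite{ks,fan}. As in that case, the definitions immediately give the following implications.

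\begin{proposition}\label{pr::chain}
Every $(d,e)$-disjunctive code is $(d,e)$-SSM, every $(d,e)$-SSM code is $(d,e)$-union-free, and every $(d,e)$-union-free code is $(d-1,e)$-disjunctive.
\end{proposition}

For a family $X\in\{D,SSM,UF\}$ let $n_X(t,d,e)$ be the largest number of columns in a code with $t$ rows. For $0\le\tau<1/2$ put
$$
R_X(d,\tau)=\limsup_{t\to\infty}\frac{\log_2n_X(t,d,\lfloor\tau t\rfloor)}{t}.
$$
The rate $R_D(d,\tau)$ is non-increasing in both arguments. It is proved in~\cite{dr,furedi} that
\begin{equation}\label{eq::upper}
R_D(d,0)=O(d^{-2}\ln d).
\end{equation}
From now on $d\ge2$ and $0<\tau<1/2$.

Let $A_d=d^d/(d-1)^{d-1}$, so that $1/A_d$ is the maximum of $p(1-p)^{d-1}$ on $[0,1]$. We will use the estimates
\begin{equation}\label{eq::A}
A_d<3d,\qquad A_{d+1}-A_d\le A_3-A_2=11/4.
\end{equation}
The second holds because $A_x$ is concave in $x>1$. Indeed, $A_x''/A_x=\ln^2\frac{x}{x-1}-\frac1{x(x-1)}\le0$, since $\ln u\le\sqrt u-1/\sqrt u$ for $u\ge1$.

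The next two propositions are standard (see~\cite{drr} and~\cite{dr}, respectively). We include proofs of the forms that we need.

\begin{proposition}\label{pr::plotkin}
A $(d-1,e)$-disjunctive code satisfies
\begin{equation}\label{eq::plotkin}
(2e+1)\Big(1-\frac{d-1}n\Big)\le\sum_{k=1}^tp_k(1-p_k)^{d-1}\le\frac t{A_d}.
\end{equation}
Hence $R_D(d-1,\tau)=0$ if $2\tau A_d>1$. If $2\tau A_d<1$, then
\begin{equation}\label{eq::random}
R_D(d-1,\tau)\ge\frac{(1-2\tau A_d)^2}{2dA_d}.
\end{equation}
\end{proposition}
\begin{proof}
Choose $i$ and $d-1$ further indices, forming a set $D$, independently and uniformly from $[n]$. The sum in~\eqref{eq::plotkin} is the expectation of $|c_i\setminus r(D)|$, and $i\notin D$ with probability at least $1-(d-1)/n$.

For~\eqref{eq::random}, take independent entries equal to $1$ with probability $1/d$. For $|D|=d-1$ and $i\notin D$, Chernoff's bound shows that $|c_i\setminus r(D)|\le2\tau t$ with probability at most $\exp(-(1-2\tau A_d)^2t/(2A_d))$. There are at most $n^d$ such pairs $(i,D)$, so the union bound applies.
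\end{proof}

\begin{proposition}\label{pr::remove}
Let $s\ge2$. Suppose that a sequence of $(s,\lfloor\tau t\rfloor)$-disjunctive codes with $t\to\infty$ has rate tending to $R>0$, and that each code has a column of weight at least $(\beta-o(1))t$. Then
$$
R\le(1-\beta)R_D(s-1,\tau)\quad\text{and}\quad2\tau A_s\le1-\beta.
$$
\end{proposition}
\begin{proof}
Delete this column and all rows in which it has a one. What remains is an $(s-1,\lfloor\tau t\rfloor)$-disjunctive code with $n-1$ columns and $t'$ rows, where $2\lfloor\tau t\rfloor<t'\le(1-\beta+o(1))t$. As $\lfloor\tau t\rfloor\ge\lfloor\tau t'\rfloor$, the first inequality follows from the definition of the rate. The second follows from~\eqref{eq::plotkin} applied to the new code.
\end{proof}

Every column of a disjunctive code has weight at least $2e+1$. Taking $\beta=2\tau$, we obtain
\begin{equation}\label{eq::strict}
R_D(d,\tau)\le(1-2\tau)R_D(d-1,\tau).
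\end{equation}

\section{Fast Decoding in the Presence of Errors}\label{sec::uffd}
Call $y\subset[t]$ a \textit{noisy outcome} of $D$ if $|D|\le d$ and $|y\triangle r(D)|\le e$. A sample with more than $e$ ones outside $y$ cannot be defective. The remaining samples form the \textit{list}
$$
L(y)=\{i\in[n]:|c_i\setminus y|\le e\}\supset D.
$$

\begin{definition}
A $(d,e)$-union-free code is a $(d,e)$-UFFD code if $|L(y)|\le n^{1/d}$ for every noisy outcome $y$.
\end{definition}

For $e=0$ this is the definition from~\cite{vorobyev}, and the decoder of that paper carries over.

\textbf{Step 1.} Compute $L(y)$ in one pass over the matrix.

\textbf{Step 2.} Among the subsets of $L(y)$ of size at most $d$, find the one whose outcome is within distance $e$ of $y$.

Union-freeness makes this subset unique. For fixed $d$ the two steps take $O(tn+t|L(y)|^d)=O(tn)$ operations.

Define $R_{UFFD}(d,\tau)$ in the same way as the other rates. In a $(d,e)$-disjunctive code $L(y)=D$, so such a code is UFFD as soon as $n\ge d^d$. Together with Proposition~\ref{pr::chain} this gives, for $X\in\{UFFD,SSM\}$,
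\begin{equation}\label{eq::chain}
R_D(d,\tau)\le R_X(d,\tau)\le R_{UF}(d,\tau)\le R_D(d-1,\tau).
\end{equation}
Our goal is to turn the last two inequalities into equalities. We start from a simple averaging argument.

\begin{lemma}\label{lem::drop}
Let $N\subset[t]$, $|D|\le s$ and $1\le j\le s$. There is $D'\subset D$ with $|D'|\le s-j$ and
$$
|N\setminus r(D')|\le|N\setminus r(D)|+\frac js\,|N\cap r(D)|.
$$
\end{lemma}
\begin{proof}
Partition $N\cap r(D)$ into parts indexed by $D$ so that part $i$ lies in $c_i$, and add empty parts until there are $s$ parts. Discard the $j$ smallest parts. Let $D'$ consist of the members of $D$ whose parts remain.
\end{proof}

\section{When Every Code Has Fast Decoding}\label{sec::all}
The following theorem applies, in particular, to all $(d,e)$-union-free codes with the given parameters.

\begin{theorem}\label{th::all}
Let $C$ be a $(d-1,e)$-disjunctive code with $t\le de(H_d-1)$ rows. Then
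\begin{enumerate}
\item $|L(y)|\le2d-1$ for every noisy outcome $y$;
\item $C$ becomes $(d,e)$-union-free after deleting at most $d-1$ columns.
\end{enumerate}
\end{theorem}
\begin{proof}
For distinct indices $i_1,\ldots,i_d$ put
$$
N_j=c_{i_j}\setminus(c_{i_1}\cup\dots\cup c_{i_{j-1}}).
$$
These sets are disjoint. We claim that for every $D$ with $|D|\le d$ and $i_j\notin D$,
\begin{equation}\label{eq::exchange}
2e+1\le|N_j\setminus r(D)|+\frac jd\,|N_j|.
\end{equation}
Apply Lemma~\ref{lem::drop} to $N_j$ with $s=d$. The set $D''=D'\cup\{i_1,\ldots,i_{j-1}\}$ has at most $d-1$ elements and does not contain $i_j$. Hence $c_{i_j}\setminus r(D'')=N_j\setminus r(D')$ has at least $2e+1$ elements, which proves~\eqref{eq::exchange}.

1) Let $y$ be a noisy outcome of $D$, and suppose that $L(y)\setminus D$ contains distinct indices $i_1,\ldots,i_d$. Let $F=y\setminus r(D)$ be the set of false positives, so $|F|\le e$. Since $|N_j\setminus y|\le e$, we have $|N_j\setminus r(D)|\le e+|N_j\cap F|$. Substituting this into~\eqref{eq::exchange} and dividing by $j$ gives
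$$
\frac{e+1}j\le\frac{|N_j\cap F|}j+\frac{|N_j|}d.
$$
Sum over $j$. By disjointness, $(e+1)H_d\le e+t/d$, which contradicts $t\le de(H_d-1)$. Thus $|L(y)\setminus D|\le d-1$.

2) Call $i$ \textit{weak} if $|c_i\setminus r(D)|\le e$ for some $D$ with $|D|\le d$ and $i\notin D$. Suppose that $i_1,\ldots,i_d$ are distinct and weak. Applying~\eqref{eq::exchange} to each $i_j$ with its own set $D$ gives $(e+1)/j\le|N_j|/d$. Then $(e+1)H_d\le t/d$, again a contradiction. So at most $d-1$ columns are weak, and we delete them.

Let $D_1\ne D_2$ be sets of at most $d$ remaining columns. If one contains the other, the smaller has at most $d-1$ elements, and the outcomes differ in at least $2e+1$ rows. Otherwise each of $r(D_1)\setminus r(D_2)$ and $r(D_2)\setminus r(D_1)$ has at least $e+1$ elements.
\end{proof}

\begin{corollary}\label{cor::all}
Let $\tau>1/(d(H_d-1))$. For large $t$, every $(d,\lfloor\tau t\rfloor)$-union-free code with $n\ge(2d-1)^d$ is a UFFD code. Moreover,
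$$
R_{UFFD}(d,\tau)=R_{UF}(d,\tau)=R_D(d-1,\tau).
$$
\end{corollary}

The rate $R_D(d-1,\tau)$ is positive for $\tau<1/(2A_d)$, and $1/(2A_d)>1/(6d)$. So the corollary covers all but a fraction $O(1/\ln d)$ of this interval. It reaches positive rates only when $d$ is at least a few hundred, and smaller $d$ are treated in Section~\ref{sec::optimal}.

We now show that the harmonic number belongs in the answer.

\begin{theorem}\label{th::sharp}
Let $\tau<1/(d(H_d+8))$. There is $c>0$ such that for all large $t$ some $(d,\lfloor\tau t\rfloor)$-union-free code with $n=\lfloor2^{ct}\rfloor$ has an error-free outcome $y$ with $L(y)=[n]$.
\end{theorem}
\begin{proof}
Put $e=\lfloor\tau t\rfloor$ and $q=1-1/d$. We take disjoint blocks of rows $P_0,P_1,\ldots,P_d$ and assign a density to each row. The block $P_0$ has $\lfloor(d-\frac12)e\rfloor$ rows of density $1/d$. Each of $P_1,\ldots,P_d$ consists of
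\begin{itemize}
\item $\lceil e/m\rceil$ rows of density $1/(m+1)$ for each $1\le m\le d-1$;
\item $5e$ further rows of density $1/d$;
\item $2e+1$ rows of density $0$.
\end{itemize}
This uses at most $de(H_d+8)+d^2$ rows, which is at most $t$ for large $t$. The unused rows are zero.

The first $d$ columns are \textit{special}: $c_i=P_i$. The others are \textit{ordinary}. Their entries are independent and equal $1$ with probability given by the density of the row.

Let $D_1\ne D_2$ have size at most $d$. If some special column $c_i$ belongs to exactly one of them, the outcomes differ in the $2e+1$ rows of density $0$ in $P_i$. Otherwise both sets contain the same $d-j$ special columns, where $1\le j\le d$, and each contains at most $j$ ordinary columns. The special columns in these sets leave $P_0$ and $j$ other blocks uncovered.

Let $g(k)$ be the expected number of rows in these $j+1$ blocks where a given ordinary column has a one and $k$ other given ordinary columns have zeros. It is non-increasing in $k$. Since $(1-p)^k$ is non-increasing in $p$,
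$$
\sum_{m=1}^{d-1}\frac{\big(1-\frac1{m+1}\big)^k}{m(m+1)}\ge\int_{1/d}^1(1-p)^k\,dp=\frac{q^{k+1}}{k+1}.
$$
Therefore
$$
g(k)\ge e\,q^k\Big(1-\frac1{2d}+\frac{jq}{k+1}+\frac{5j}d\Big)-1.
$$

Write $x=j/d\in(0,1]$. If one of $D_1,D_2$ contains the other, the expected distance between the outcomes is at least $g(j-1)$. As $q^{-(j-1)}\le\exp(x)\le1+1.72x$, we have
$$
g(j-1)\ge2e\cdot\frac{1+1.75x}{1+1.72x}-1.
$$
If neither contains the other, the expected distance is at least $2g(j)$. As $q^{-j}\le4^x\le1+3x$, we have
$$
2g(j)\ge2e\cdot\frac{1+4.5x}{1+3x}-2.
$$
In both cases the expectation is at least $(2+\gamma)e$ for large $t$, where $\gamma>0$ depends only on $d$. The distance is a sum of independent indicators, so it is at most $2e$ with probability $2^{-\Omega(t)}$.

An ordinary column has at most $(1-\frac1{2d})e$ ones in $P_0$ on average. Hence it has more than $e$ ones there with probability $2^{-\Omega(t)}$. In total there are $O(n^{2d})$ bad events, and for small $c$ none of them occurs with high probability. Then the code is $(d,e)$-union-free, and every column has at most $e$ ones outside $y=r(\{1,\ldots,d\})=P_1\cup\dots\cup P_d$.
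\end{proof}

Thus the noise level above which fast decoding is automatic equals $1/(d\ln d+O(d))$.

\section{Equality of Rates at Lower Noise}\label{sec::optimal}
Theorem~\ref{th::sharp} concerns individual codes. For the optimal rates the equalities persist, for most $d$, down to a noise level of about $d^{-2}$. They also extend to strongly separable matrices.

\begin{definition}
Given $\tau$, call $d$ regular if
$$
R_{UFFD}(d,\tau)=R_{SSM}(d,\tau)=R_{UF}(d,\tau)=R_D(d-1,\tau),
$$
and exceptional otherwise.
\end{definition}

If $d$ is regular and $2\tau A_d<1$, then by~\eqref{eq::random} and~\eqref{eq::strict} the common value is strictly larger than $R_D(d,\tau)$.

\begin{theorem}\label{th::optimal}
The following statements hold.
\begin{enumerate}
\item An integer $d\ge3$ is regular whenever
$$
\tau>\frac1{2A_{d-1}+(d+5)/3}.
$$
For every $d\ge12$ this includes an interval of $\tau$ on which the rate is positive.
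\item There is an absolute constant $K$ such that, for every $\tau$ and every integer $M\ge23$, the interval $[M,2M)$ contains at most $K\ln\ln M/(\tau M)$ exceptional $d$.
\item As $\tau\to0$, the total number of exceptional $d$ is $O(\sqrt{\tau^{-1}\ln\ln\tau^{-1}})$.
\end{enumerate}
\end{theorem}

By 2), almost all $d\in[M,2M)$ are regular as soon as $\tau\gg M^{-2}\ln\ln M$. The proof distinguishes two cases. If an optimal code has only light columns, it already has all the required properties. If it has a heavy column, the rate drops sharply at this $d$, and that cannot happen often.

\begin{lemma}\label{lem::light}
A $(d-1,e)$-disjunctive code with all column weights at most $(d+5)e/3$ is $(d,e)$-SSM, and $|L(y)|\le d+1$ for every noisy outcome $y$.
\end{lemma}
\begin{proof}
Let $j\in\{1,2\}$, $|D|\le d-1+j$ and $i\notin D$. Put $w=|c_i|$ and $m=|c_i\setminus r(D)|$. Lemma~\ref{lem::drop} with $N=c_i$ and $s=d-1+j$ gives $2e+1\le m+j(w-m)/(d-1+j)$. After rearranging,
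\begin{equation}\label{eq::one}
m\ge2e+1-\frac{j(w-2e-1)}{d-1}\ge2e+1-\frac{je}3.
\end{equation}
Now let $|D|\le d$ and let $i,i'\notin D$ be distinct. Apply~\eqref{eq::one} to $(i,D)$ with $j=1$ and to $(i',D\cup\{i\})$ with $j=2$. Adding the two bounds gives
\begin{equation}\label{eq::pair}
|(c_i\cup c_{i'})\setminus r(D)|\ge3e+2.
\end{equation}

If $y$ is a noisy outcome of $D$ and $i,i'\in L(y)$, then the left side of~\eqref{eq::pair} is at most $|y\setminus r(D)|+2e\le3e$. Hence $|L(y)\setminus D|\le1$.

Finally, let $|D_1|\le d$ and $D_1\not\subset D_2$. We show that the outcomes differ in at least $2e+1$ rows. If $D_2\subset D_1$, this holds because the code is $(d-1,e)$-disjunctive. If $|D_2\setminus D_1|=1$, then $|D_2|\le d$, and by~\eqref{eq::one} each outcome has at least $e+1$ elements outside the other. If $|D_2\setminus D_1|\ge2$, apply~\eqref{eq::pair} with $D=D_1$.
\end{proof}

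\begin{proof}[Proof of Theorem~\ref{th::optimal}]
Let $d\ge3$ be exceptional and put $\beta=(d+5)\tau/3$. By~\eqref{eq::chain}, $R_D(d-1,\tau)>0$. Take a sequence of $(d-1,\lfloor\tau t\rfloor)$-disjunctive codes attaining this rate. If infinitely many of them satisfied the assumption of Lemma~\ref{lem::light}, they would be SSM codes and, since $n\to\infty$, eventually UFFD codes. Then $d$ would be regular. So all but finitely many have a column of weight at least $(\beta-o(1))t$. Proposition~\ref{pr::remove} with $s=d-1$ yields
\begin{gather}
R_D(d-1,\tau)\le(1-\beta)R_D(d-2,\tau),\label{eq::drop}\\
\tau\big(2A_{d-1}+(d+5)/3\big)\le1.\label{eq::far}
\end{gather}

1) The first claim is~\eqref{eq::far}. For $d\ge12$ we have $(d+5)/3>11/2$, so $2A_{d-1}+(d+5)/3>2A_d$ by~\eqref{eq::A}. The second claim now follows from~\eqref{eq::random}.

2) Suppose that $[M,2M)$ contains $m\ge1$ exceptional values, and let $d$ be the largest. Multiply the inequalities~\eqref{eq::drop} for all of them. Using monotonicity of $R_D$ and~\eqref{eq::upper}, we get
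\begin{align*}
R_D(d-1,\tau)&\le\exp(-mM\tau/3)\,R_D(M-2,0)\\
&\le\exp(-mM\tau/3)\,K_1M^{-2}\ln M
\end{align*}
with an absolute constant $K_1$. On the other hand, $d\ge23$ and~\eqref{eq::A} imply
$$
2A_{d-1}+\frac{d+5}3\ge2A_d+\frac d6\ge\frac{37}{36}\cdot2A_d.
$$
Hence $2\tau A_d\le36/37$ by~\eqref{eq::far}, and~\eqref{eq::random} gives $R_D(d-1,\tau)\ge37^{-2}/(24M^2)$. Comparing the two bounds, we obtain $\exp(mM\tau/3)\le24\cdot37^2K_1\ln M$, as required.

3) By~\eqref{eq::far}, every exceptional $d\ge3$ is less than $3/\tau$. Put $M_0=\lceil\sqrt{\tau^{-1}\ln\ln\tau^{-1}}\rceil$ and sum the bound of 2) over the values $M=M_0,2M_0,4M_0,\ldots$ below $3/\tau$. The number of exceptional $d$ is at most
$$
M_0+\frac{2K\ln\ln(3/\tau)}{\tau M_0}=O(M_0).\qedhere
$$
\end{proof}

\section{The Price of Fast Decoding for $d=2$}\label{sec::two}
Exceptional values do exist. By Proposition~\ref{pr::plotkin} and~\eqref{eq::chain}, $R_{UF}(d,\tau)=0$ for $\tau>1/(2A_d)$. We show that UFFD codes reach this limit for every $d$ except $d=2$, where $1/(2A_2)=1/8$.

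\begin{theorem}\label{th::two}
For $d\ge3$ we have $R_{UFFD}(d,\tau)>0$ for all $\tau<1/(2A_d)$. For $d=2$,
\begin{align*}
R_{UF}(2,\tau)>0&\quad\text{if }\tau<1/8,\\
R_{UFFD}(2,\tau)>0&\quad\text{if }\tau<1/9,\\
R_{UFFD}(2,\tau)=0&\quad\text{if }\tau>1/9.
\end{align*}
\end{theorem}

For comparison, $2$-disjunctive codes have positive rate only up to $1/(2A_3)=2/27$. So the three families have three different thresholds.

\begin{proof}
\textit{Existence.} Let $p\le1/2$ satisfy $2\tau<p(1-p)^{d-1}$. Take $n=\lfloor2^{ct}\rfloor$ columns with independent entries equal to $1$ with probability $p$. Consider two distinct sets of size at most $d$. Their outcomes differ in a given row with probability at least $p(1-p)^{d-1}$ if the sets are nested, and at least $2p(1-p)^d\ge p(1-p)^{d-1}$ otherwise. By Chernoff's bound and the union bound, for small $c>0$ the code is $(d,\lfloor\tau t\rfloor)$-union-free with high probability. The choice $d=2$, $p=1/2$ covers all $\tau<1/8$.

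Now take $p=\min(1/d,1/3)$. The condition on $\tau$ becomes $\tau<1/9$ for $d=2$ and $\tau<1/(2A_d)$ for $d\ge3$. It implies
$$
p\big((1-p)^d-\tau\big)>2\tau(1-p)-p\tau\ge\tau,
$$
so we can fix $z<(1-p)^d-\tau$ with $pz>\tau$. For small $c$, with high probability every outcome has at least $(z+\tau)t$ zeros, and then every noisy outcome has at least $zt$ zeros.

For a fixed $y$ with at least $zt$ zeros, the columns enter $L(y)$ independently, each with probability at most $2^{-\gamma t}$ for some $\gamma>0$. Let $c\le\gamma/2$ and fix an integer $\ell>2/\gamma$. The probability that $|L(y)|\ge\ell$ for some such $y$ is at most $2^t(n2^{-\gamma t})^\ell\to0$. Hence the code is UFFD with high probability.

\textit{Converse.} Consider a $(2,e)$-UFFD code with $e\ge1$ and $n\ge2$, and put $e'=(1-n^{-1/2})e$. At least $n-\sqrt n$ columns lie outside the list of any noisy outcome $y$, so
\begin{equation}\label{eq::mass}
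\sum_{k\notin y}p_k=\frac1n\sum_{i=1}^n|c_i\setminus y|\ge e'>0.
\end{equation}

Fix $a,b\in[n]$, possibly equal. Let $Z=[t]\setminus(c_a\cup c_b)$ and $S=\sum_{k\in Z}p_k$. By~\eqref{eq::mass}, $[t]$ is not a noisy outcome, so $|Z|>e$. Add to $c_a\cup c_b$ the $e$ rows of $Z$ with the largest $p_k$. For this noisy outcome~\eqref{eq::mass} gives $S(1-e/|Z|)\ge e'$, and hence $1/S+1/|Z|\le1/e'$. By the Cauchy--Schwarz inequality,
$$
16\le(9S+|Z|)\Big(\frac1S+\frac1{|Z|}\Big)\le\frac{9S+|Z|}{e'}.
$$
Averaging over independent uniform $a$ and $b$, we obtain
$$
\sum_k(1-p_k)^2(9p_k+1)\ge16e'.
$$
The code is also $(1,e)$-disjunctive, so~\eqref{eq::plotkin} gives $\sum_kp_k(1-p_k)\ge2e'$. Add four times this inequality to the previous one and use the identity
$$
(1-p)^2(9p+1)+4p(1-p)=\tfrac83-(3p-1)^2\big(\tfrac53-p\big).
$$
The result is $24e'\le8t/3$, that is, $(1-n^{-1/2})e\le t/9$. For $e=\lfloor\tau t\rfloor$ with $\tau>1/9$, this forces $n$ to stay bounded as $t\to\infty$.
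\end{proof}

The converse is a statement about the list condition, and so about the two-step algorithm. It does not exclude other linear-time decoders for $1/9<\tau<1/8$.

\section{Conclusion}\label{sec::conclusion}
For codes correcting a fixed positive fraction $\tau$ of errors, the list condition of UFFD codes usually costs nothing. It holds in every large union-free code above the sharp threshold $\tau\sim1/(d\ln d)$. For small $\tau$ and almost all relevant $d$, UFFD codes attain the optimal union-free rate, which is exactly the rate of disjunctive codes for one defective fewer. For two defectives the condition lowers the tolerable noise from $1/8$ to $1/9$.

We do not know whether any $d\ge4$ is exceptional for some $\tau>0$. It also remains open whether $R_{UFFD}(d,0)=R_{UF}(d,0)$. Our exchange argument needs a number of errors comparable with the column weight divided by $d$, and it gives nothing for noiseless tests.

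\begin{thebibliography}{99}
\bibitem{dorfman} R.~Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol.~14, pp.~436--440, 1943.

\bibitem{duhwang} D.-Z.~Du and F.~K. Hwang, \emph{Combinatorial Group Testing and Its Applications}, 2nd ed. World Scientific, 2000.

\bibitem{ks} W.~Kautz and R.~Singleton, ``Nonrandom binary superimposed codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~10, pp.~363--377, 1964.

\bibitem{fan} J.~Fan, H.-L. Fu, Y.~Gu, Y.~Miao, and M.~Shigeno, ``Strongly separable matrices for nonadaptive combinatorial group testing,'' \emph{Discrete Appl. Math.}, 2021; arXiv:2010.02518.

\bibitem{vorobyev} I.~Vorobyev, ``Fast decoding of union-free codes,'' in \emph{Proc. XVII Int. Symp. Problems of Redundancy in Information and Control Systems}, 2021; arXiv:2108.13359.

\bibitem{cs} D.~Coppersmith and J.~B. Shearer, ``New bounds for union-free families of sets,'' \emph{Electron. J. Combin.}, vol.~5, R39, 1998.

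\bibitem{gpv} D.~Goshkoder, N.~Polyanskii, and I.~Vorobyev, ``Improved probabilistic lower bounds for separable matrices,'' arXiv:2401.16540.

\bibitem{st} C.~Shangguan and I.~Tamo, ``New Tur\'an exponents for two extremal hypergraph problems,'' \emph{SIAM J. Discrete Math.}, vol.~34, 2020.

\bibitem{lsz} M.~Liu, C.~Shangguan, and C.~Zhang, ``Sharp asymptotic bounds for uniform union-free hypergraphs,'' arXiv:2605.11949, 2026.

\bibitem{drr} A.~G. D'yachkov, V.~V. Rykov, and A.~M. Rashad, ``Superimposed distance codes,'' \emph{Probl. Control Inform. Theory}, vol.~18, pp.~237--250, 1989.

\bibitem{cheraghchi} M.~Cheraghchi, ``Noise-resilient group testing: Limitations and constructions,'' \emph{Discrete Appl. Math.}, vol.~161, 2013; arXiv:0811.2609.

\bibitem{npr} H.~Q. Ngo, E.~Porat, and A.~Rudra, ``Efficiently decodable error-correcting list disjunct matrices and applications,'' in \emph{Proc. ICALP}, 2011.

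\bibitem{dr} A.~G. D'yachkov and V.~V. Rykov, ``Bounds on the length of disjunctive codes,'' \emph{Probl. Peredachi Inf.}, vol.~18, no.~3, pp.~7--13, 1982.

\bibitem{furedi} Z.~F\"uredi, ``On $r$-cover-free families,'' \emph{J. Combin. Theory Ser. A}, vol.~73, pp.~172--173, 1996.
\end{thebibliography}

\end{document}
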